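# ROBUST CONFIDENCE SETS OF MINIMAX VOLUME

Claude

*Autonomous unpublished manuscript*

We find the smallest possible volume of a confidence set for the center of a $d$-dimensional normal distribution with identity covariance, when a fixed fraction $0<\varepsilon<1$ of the distribution is arbitrary contamination. The shape of the set is not prescribed. As $n/d\to\infty$, uniformly in $d$, the minimax volume at level $1-\alpha$ is that of a ball whose radius is asymptotic to

$$\frac{(1-\alpha)^{1/d}\,r_d}{\sqrt{1-(d/n)^{2/d}}}.$$

Here $r_d$ is the positive root of an explicit polynomial, and $\sqrt d\,r_d\to-\log(1-\varepsilon)$ as $d\to\infty$. On the line the limiting length is $(1-\alpha)\sqrt{2\pi}\,\varepsilon/(1-\varepsilon)$, which stays finite beyond the breakdown point $1/2$. For $\varepsilon<1/2$, a union of two intervals attains this length up to the factor $1-\alpha$. If $\varepsilon<1/2$ and also $d\to\infty$, the optimal radius can be approached, in probability, when the scale is unknown.

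*Key words and phrases.* Gross errors, robust location, minimax confidence sets, Wills functional.

**1. Introduction.** Huber (1964) showed that a contaminated normal distribution does not determine its center. If the fraction of contamination is $\varepsilon<1/2$, every translation equivariant estimate has maximum bias at least

$$\beta(\varepsilon)=\Phi^{-1}\left(\frac1{2(1-\varepsilon)}\right).\tag{1.1}$$

Huber (1968) gave a finite sample theory for intervals of fixed length. Fraiman, Yohai and Zamar (2001) combined bias and variance over the full neighborhood, with $\varepsilon$ fixed, and found the $M$-estimates that give asymptotic confidence intervals of minimax length. These intervals cannot be shorter than $2\beta(\varepsilon)$.

The bound (1.1) comes from a distribution that is compatible with two centers and with no point between them. An interval must cover the gap as well. This suggests a question: how small can a robust confidence set be if it is not required to be an interval or a ball?

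Later work has mostly measured size by diameter. Chen, Gao and Ren (2018) obtained the rate $\sqrt{d/n}+\varepsilon$ for estimation, and hence for confidence balls. Luo and Gao (2024) and Diakonikolas, Gao, Kane and Luo (2026) found the optimal order of the diameter when only an upper bound on the contamination is known. That order is $\{\log(n/d)\}^{-1/2}$ for clean data, but it does not tend to zero under fixed contamination. For a majority of outliers on the line, Luo and Gao (2024) also constructed a union of intervals with bounded total length.

The closest result on volume is implicit in the work of Chen, Compton, Kane and Li (2025). For $\varepsilon\ge1/2$ they cover the compatible centers by $\exp\{O(\log^2(1-\varepsilon)/x^2)\}$ balls of radius $x$. With unlimited data this gives the order $d^{-1/2}$ for the radius of a ball of equal volume. Their constants are not determined, and their finite sample guarantee asks for a sample size exponential in the number of balls.

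We determine the minimax volume among all confidence sets, with the exact constant in the radius, for every fixed $0<\varepsilon<1$ and whenever $n/d\to\infty$. On the line the gain over intervals matters only for large $\varepsilon$. In high dimensions it matters for every $\varepsilon$: the optimal set has the volume of a ball of radius of order $\{\min(d,\log(n/d))\}^{-1/2}$, although no guaranteed diameter can be smaller than $2\beta(\varepsilon)$ when $\alpha<1/2$. The upper bound comes from a voting procedure whose volume is controlled for every sample.

Section 2 states the minimax problem and gives two elementary lower bounds. Section 3 treats the line. Section 4 solves the problem in all dimensions, and Section 5 allows an unknown scale. Proofs are deferred to the Appendix.

**2. Definitions and preliminary bounds.** Let $N_t$ be the normal distribution on $\mathbb R^d$ with mean $t$ and identity covariance. Let $\phi$ be the density of $N_0$ and $\Phi$ the univariate standard normal distribution function. We observe independent $y_1,\dots,y_n$ with a common distribution in

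$$\mathscr V(\mu,\varepsilon)=\{F\colon F=(1-\varepsilon)N_\mu+\varepsilon H,\ H\text{ arbitrary}\}.\tag{2.1}$$

The numbers $\varepsilon,\alpha\in(0,1)$ are fixed throughout, and

$$p=1-\varepsilon,\qquad \gamma=-\log(1-\varepsilon).$$

Note that $F\in\mathscr V(\mu,\varepsilon)$ if and only if $F\ge pN_\mu$ as measures.

We write $|A|$ for Lebesgue measure, $B(y,r)$ for the closed ball with center $y$ and radius $r$, and $B_r=B(0,r)$. Put $\kappa_d=|B_1|$ and $\kappa_0=1$. The *volume radius* of $A$ is $\operatorname{vr}(A)=(|A|/\kappa_d)^{1/d}$.

THE MINIMAX PROBLEM. A confidence set $C$ may depend on the data and on an independent uniform variable $U$. The indicator of $t\in C$ is assumed jointly measurable in $t$, the data and $U$. The set has level $1-\alpha$ if

$$P_F(\mu\in C)\ge1-\alpha\quad\text{for all }\mu\text{ and all }F\in\mathscr V(\mu,\varepsilon).$$

Define

$$R(n,d)=\inf_C\ \sup_{\mu}\sup_{F\in\mathscr V(\mu,\varepsilon)}\left(\frac{\mathrm E_F|C|}{\kappa_d}\right)^{1/d},\tag{2.2}$$

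where $C$ ranges over the sets of level $1-\alpha$. Let $\bar R(n,d)$ be the infimum, over the same sets, of the supremum of $\operatorname{vr}(C)$ over all samples and all values of $U$. This is the analogue of a fixed half-length, and $R\le\bar R$.

For a bounded nonempty $S\subset\mathbb R^d$ put

$$W(S)=\int\sup_{t\in S}\phi(y-t)\,dy.$$

For convex $S$ this is the Wills functional of $S/\sqrt{2\pi}$; see Hadwiger (1975) and Mourtada (2023). Part (b) of the next lemma is the classical formula for a ball.

LEMMA 1. (a) *If $W(S)\le1/p$, then some $F$ belongs to $\mathscr V(t,\varepsilon)$ for all $t\in S$.*

(b) *We have*

$$W(B_r)=\sum_{j=0}^d\binom dj\frac{\kappa_d}{\kappa_{d-j}}\left(\frac r{\sqrt{2\pi}}\right)^j,\tag{2.3}$$

*so there is a unique $r_d>0$ with $W(B_{r_d})=1/p$.*

(c) *$\sqrt d\,r_d\to\gamma$ as $d\to\infty$.*

In particular,

$$r_1=\sqrt{\frac\pi2}\,\frac{\varepsilon}{1-\varepsilon},\qquad r_2=\sqrt{\frac\pi2+\frac{2\varepsilon}{1-\varepsilon}}-\sqrt{\frac\pi2}.$$

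Two choices of $S$ give two lower bounds. A pair of points at distance $2x$ has $W(S)=2\Phi(x)$. Thus, for $\varepsilon<1/2$, there is an $F$ under which every set of level $1-\alpha$ satisfies

$$P_F\{\operatorname{diam}(C)\ge2\beta(\varepsilon)\}\ge1-2\alpha.\tag{2.4}$$

This is Huber's argument. For $\varepsilon\ge1/2$ it works with any finite number in place of $\beta(\varepsilon)$.

Now take $S=B_{r_d}$. The identity $\mathrm E_F|C|=\int P_F(t\in C)\,dt$ of Pratt (1961) gives

$$R(n,d)\ge(1-\alpha)^{1/d}r_d\quad\text{for all }n\text{ and }d.\tag{2.5}$$

**3. Robust confidence sets on the line.** Table 1 compares the radii in (2.4) and (2.5). We have $r_1<\beta(\varepsilon)$ for all $\varepsilon<1/2$, because $2\Phi(x)-1<2x/\sqrt{2\pi}$ for $x>0$. The difference is negligible for small $\varepsilon$, but only $\beta(\varepsilon)$ diverges at $1/2$. In the plane the difference is substantial throughout the table.

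TABLE 1. *The maximum bias of the median and the radii $r_1$ and $r_2$*

| $\varepsilon$ | $\beta(\varepsilon)$ | $r_1$ | $r_2$ |
|---|---|---|---|
| 0.05 | 0.066 | 0.066 | 0.041 |
| 0.10 | 0.140 | 0.139 | 0.086 |
| 0.25 | 0.431 | 0.418 | 0.243 |
| 0.40 | 0.967 | 0.836 | 0.451 |
| 0.49 | 2.062 | 1.204 | 0.615 |
| 0.50 | $\infty$ | 1.253 | 0.636 |
| 0.75 | $\infty$ | 3.760 | 1.498 |

For $\varepsilon<1/2$, one gap is enough to reach the length $2r_1$. Let $F_n$ be the empirical distribution, let $\delta_n=\{2\log(2/\alpha)/n\}^{1/2}$, and define the closed set

$$S_n=\{t\colon F_n(J)\ge pN_t(J)-\delta_n\text{ for every interval }J\}.\tag{3.1}$$

Let $C_n$ be the convex hull of $S_n$ with the longest gap of $S_n$ deleted. In case of ties delete the leftmost one, and if there are no gaps delete nothing. Then $C_n$ is a union of at most two intervals.

THEOREM 1. *Let $d=1$ and $\varepsilon<1/2$.*

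(a) *$C_n$ has level $1-\alpha$ for every $n$.*

(b) *There are constants $A$ and $n_1$, depending only on $\varepsilon$ and $\alpha$, such that for $n\ge n_1$ and every sample*

$$|C_n|\le\sqrt{2\pi}\,\frac{\varepsilon}{1-\varepsilon}+An^{-1/4}.$$

By (2.5), no set of level $1-\alpha$ improves the limiting length by more than the factor $1-\alpha$.

**4. Minimaxity in every dimension.** The idea of the construction is to let each observation support only a small fraction of the candidate centers. The true center receives a predictable minimum of support, whatever the outliers do. If the candidates fill too large a volume, the observations cannot supply this minimum to all of them.

Fix $0<\theta<1$. For a probability density $q$ on $\mathbb R^d$, and writing $q(A)=\int_Aq$, define

$$I_q(t,y)=\mathbf 1\{q(B(y,\|t-y\|))\le\theta\},\qquad a_q(t)=\int I_q(t,y)\phi(y-t)\,dy.\tag{4.1}$$

When $I_q(t,y)=1$ we say that $y$ *votes* for $t$. The points for which $y$ votes form a ball centered at $y$ with $q$-measure exactly $\theta$. An observation from $F\in\mathscr V(t,\varepsilon)$ votes for $t$ with probability at least $pa_q(t)$. With $q^0$ the uniform density on $B_r$, put

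$$M_d(r,\theta)=\frac1\theta\int a_{q^0}(t)q^0(t)\,dt.\tag{4.2}$$

Choose also $r>0$, $\rho>1$ and $0<\eta<1/2$, and set

$$v=\kappa_dr^d,\qquad k=d+\lceil4\log(2/\eta)\rceil,\qquad n_0=\lceil2k/p\rceil.$$

For $n>n_0$, the set $C$ is constructed in three steps.

1. Let $K$ be the union of the balls of radius 2 centered at the averages of all choices of $k$ observations among $y_1,\dots,y_{n_0}$. If $|K|\le v$, put $C=K$ and stop. Otherwise let $q_{n_0+1}$ be the uniform density on $K$.

2. For $i=n_0+1,\dots,n$ and $t\in K$, put
$$e_i(t)=\frac{\rho^{-I_{q_i}(t,y_i)}}{1-(1-1/\rho)\,p\,a_{q_i}(t)},\qquad q_{i+1}(t)=\min\left\{\frac{c_i\,q_i(t)}{e_i(t)},\frac1v\right\},\tag{4.3}$$
where $c_i$ makes $q_{i+1}$ a probability density on $K$.

3. Put $C=\{t\in K\colon\prod_{i=n_0+1}^ne_i(t)<1/\eta\}$.

The set is nonrandomized and translation equivariant. Products of betting factors were used for robust intervals by Wang and Ramdas (2023). The truncated multiplicative update comes from online learning; see Herbster and Warmuth (2001) and Barak, Hardt and Kale (2009).

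THEOREM 2. (a) *The set $C$ has level $1-2\eta$.*

(b) *If $\rho^2\le pM_d(r,\theta)$ and*

$$(n-n_0)\,\theta(\rho-1)^2\ge n_0\log2+d\log(2/r)+\log(1/\eta),\tag{4.4}$$

*then $\operatorname{vr}(C)\le r$ for every sample.*

When $d$ is fixed we will take $\theta$ small, so that $M_d(r,\theta)$ is close to $W(B_r)$. When $d$ grows, (4.4) requires $\theta$ to be larger than $d/n$. The next theorem shows that the resulting loss is unavoidable. For $n>d$ put

$$D_{n,d}=1-(d/n)^{2/d},\qquad s_{n,d}=\frac{\gamma}{\sqrt{d\,D_{n,d}}}.\tag{4.5}$$

THEOREM 3. *Suppose that $d\to\infty$ and $n/d\to\infty$, and consider any sequence of sets $C$ of level $1-\alpha$.*

(a) *For every $0<b<1$,*

$$\liminf\ \sup_\mu\sup_{F\in\mathscr V(\mu,\varepsilon)}P_F\{\operatorname{vr}(C)>b\,s_{n,d}\}\ge1-\alpha.$$

(b) *At the uncontaminated normal distribution,*

$$\left(\frac{\mathrm E_{N_0}|C|}{\kappa_d}\right)^{1/d}\ge(1-o(1))\frac{\gamma}{\sqrt{2\log(n/d)}}.$$

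We can now state the main result.

THEOREM 4. *Fix $0<\varepsilon<1$ and $0<\alpha<1$. As $n/d\to\infty$, uniformly in $d\ge1$,*

$$R(n,d)\sim\bar R(n,d)\sim\frac{(1-\alpha)^{1/d}\,r_d}{\sqrt{1-(d/n)^{2/d}}}.\tag{4.6}$$

*In particular, for fixed $d$ the minimax volume tends to $(1-\alpha)\kappa_dr_d^d$. If $d\to\infty$, then $R(n,d)\sim s_{n,d}$, and this radius is attained asymptotically by nonrandomized sets.*

REMARK 1. If $d\to\infty$ and $(\log n)/d\to\tau\in(0,\infty]$, then

$$R(n,d)\sim\frac{-\log(1-\varepsilon)}{\sqrt{d\,(1-e^{-2\tau})}}.$$

Thus the bound (2.5) is reached only when $n$ grows faster than every exponential in $d$.

REMARK 2. If $n/d\to\infty$ and $\log(n/d)=o(d)$, then

$$R(n,d)\sim\frac{-\log(1-\varepsilon)}{\sqrt{2\log(n/d)}}.$$

By Theorem 3(b), the uncontaminated normal is then asymptotically least favorable for the radius in (2.2). To first order, the whole cost comes from having to allow for contamination, and its actual presence adds nothing. This contrasts with the behavior of the diameter described in Section 1.

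REMARK 3. For fixed $d$, our construction gains the factor $1-\alpha$ in volume by discarding part of the set at random. Without this step, Theorem 2 gives volume at most $\kappa_dr_d^d+o(1)$ and coverage tending to one.

**5. Unknown scale.** Suppose now that $F=(1-\varepsilon)N(\mu,\sigma^2I)+\varepsilon H$, with $\mu$, $\sigma>0$ and $H$ all unknown. Fraiman, Yohai and Zamar (2001) observed numerically, for point mass contaminations on the line, that estimating the scale hardly changes their minimax quantiles. For volume in high dimensions the corresponding statement can be proved for all contaminations.

THEOREM 5. *Let $\varepsilon<1/2$ and $b>1$, and suppose that $d\to\infty$ and $n/d\to\infty$. There are sets $C$, not depending on $\sigma$, such that*

$$\inf_{\mu,\sigma,H}P_F(\mu\in C)\ge1-\alpha\ \text{ eventually},\qquad\inf_{\mu,\sigma,H}P_F\{\operatorname{vr}(C)\le b\,\sigma s_{n,d}\}\to1.$$

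By Theorem 3(a), this is impossible for $b<1$ even when $\sigma$ is known.

We have not treated unknown scale in fixed dimension, or sequences with $n/d$ bounded or $\varepsilon\to0$. The sets of Section 4 establish the statistical limit, and we do not claim that they can be computed efficiently in high dimensions.

## APPENDIX

Throughout, $Z$ has distribution $N_0$. We will use that, for fixed $x\ge0$,

$$\mathrm E\exp(x\|Z\|/\sqrt d)\to e^x\quad\text{as }d\to\infty.\tag{A.1}$$

The lower limit follows from $\|Z\|/\sqrt d\to1$ in probability. For the upper limit, the inequality $\|Z\|/\sqrt d\le(1+\|Z\|^2/d)/2$ bounds the expectation by $e^{x/2}(1-x/d)^{-d/2}$ when $d>x$.

PROOF OF LEMMA 1. (a) Take the density $p\sup_{t\in S}\phi(y-t)+(1-pW(S))\phi(y)$.

(b) In polar coordinates,

$$W(B_r)=(2\pi)^{-d/2}\left\{\kappa_dr^d+d\kappa_d\int_0^\infty(r+s)^{d-1}e^{-s^2/2}\,ds\right\}.$$

Expand the power and use $\int_0^\infty s^{m-1}e^{-s^2/2}\,ds=(2\pi)^{m/2}/(m\kappa_m)$. This gives (2.3), which increases strictly from 1 to $\infty$.

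(c) Since $\phi(y-t)=\phi(y)\exp(\langle t,y\rangle-\|t\|^2/2)$,

$$e^{-r^2/2}\,\mathrm Ee^{r\|Z\|}\le W(B_r)\le\mathrm Ee^{r\|Z\|}.$$

By (A.1), $W(B_{x/\sqrt d})\to e^x$ for each $x>0$. The claim follows by monotonicity, because $1/p=e^\gamma$. $\square$

PROOF OF THEOREM 1. (a) The inequality of Massart (1990) states that, for any $F$, the supremum distance between the empirical and true distribution functions exceeds $x$ with probability at most $2e^{-2nx^2}$. Take $x=\delta_n/2$. With probability at least $1-\alpha$, every interval then satisfies $F_n(J)\ge F(J)-\delta_n\ge pN_\mu(J)-\delta_n$. On this event $\mu\in S_n\subset C_n$.

(b) We may assume that $S_n$ has at least two points. Let $T\subset S_n$ have $m$ points. Partition the line into $m$ intervals according to the nearest point of $T$, as in Chen, Compton, Kane and Li (2025). Adding the corresponding inequalities in (3.1) gives

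$$pW(T)\le1+m\delta_n.\tag{A.2}$$

Take $m=2$. Since $2p>1$, the diameter $\Delta$ of $S_n$ is bounded, for large $n$, by a constant depending only on $\varepsilon$.

Now let $h=\delta_n^{1/2}$. Let $T$ consist of the smallest and largest points of each nonempty set $S_n\cap[jh,(j+1)h]$, $j\in\mathbb Z$. Then $m=O(1/h)$, and (A.2) gives

$$\omega:=W(T)-1\le\varepsilon/p+O(h).$$

In particular $\omega\le1$ for large $n$. All constants here are independent of the sample.

Let $g_1,\dots,g_{m-1}$ be the spacings of $T$, and let $g$ be the largest. They add up to $\Delta$. A spacing longer than $h$ is a gap of $S_n$, so

$$|C_n|\le\Delta-g+h.\tag{A.3}$$

With $G(x)=2\Phi(x/2)-1$, direct integration gives $\omega=\sum_jG(g_j)$. The function $G$ is concave on $[0,\infty)$ and $G(0)=0$, so $\omega\ge\Delta\,G(g)/g$.

The function $1-G$ is log-concave. At zero it has value 1 and derivative $-1/\sqrt{2\pi}$. Hence

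$$1-G(g)\le e^{-g/\sqrt{2\pi}}\le(1+g/\sqrt{2\pi})^{-1},$$

that is, $g/G(g)\le g+\sqrt{2\pi}$. Therefore

$$\Delta\le\omega(g+\sqrt{2\pi})\le g+\sqrt{2\pi}\,\omega.$$

Together with (A.3) this proves (b). $\square$

The next lemma shows that the uniform density on a ball is the least favorable distribution of candidates. Rearrangement under a bound on the density is used in a similar way by Paouris and Pivovarov (2012).

LEMMA 2. *If $q$ is a probability density with $q\le1/|B_r|$, then $\int a_q(t)q(t)\,dt\ge\theta M_d(r,\theta)$.*

PROOF. Write

$$\phi(y-t)=\int_0^\infty\mathbf 1\{\|y-t\|\le s\}\,\nu(ds),\qquad\nu(ds)=(2\pi)^{-d/2}se^{-s^2/2}\,ds,$$

and put $u_s(y)=q(B(y,s))$. The ball $B(y,s)$ and the ball for which $y$ votes are concentric. Their intersection therefore has $q$-measure $\min\{\theta,u_s(y)\}$, and

$$\int a_qq=\int_0^\infty\!\!\int\min\{\theta,u_s(y)\}\,dy\,\nu(ds).$$

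Define $u_s^0$ in the same way from $q^0$. Both $u_s$ and $u_s^0$ have integral $|B_s|$, and $\min(\theta,u)=u-(u-\theta)^+$. So it suffices to show that

$$\int(u_s-\theta)^+\le\int(u_s^0-\theta)^+.\tag{A.4}$$

The set $A=\{u_s>\theta\}$ has finite measure. Let $A^*$ be the centered ball with the same measure.

Riesz's inequality [Lieb and Loss (2001), Theorem 3.7] states that, for nonnegative functions vanishing at infinity, $\iint f_1(y)f_2(y-t)f_3(t)\,dy\,dt$ does not decrease when each function is replaced by its symmetric decreasing rearrangement. With $q^*$ the rearrangement of $q$, it gives

$$\int_Au_s\le\int q^*(t)\,|A^*\cap B(t,s)|\,dt.$$

The function $|A^*\cap B(t,s)|$ is a nonincreasing function of $\|t\|$, and $q^*$ is a probability density bounded by $1/|B_r|$. Hence the right side does not decrease when $q^*$ is replaced by $q^0$, and it then equals $\int_{A^*}u_s^0$. It follows that

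$$\int(u_s-\theta)^+=\int_A(u_s-\theta)\le\int_{A^*}(u_s^0-\theta),$$

which implies (A.4). $\square$

PROOF OF THEOREM 2. We first check that Step 2 is well defined. We have $1/\rho\le e_i\le\rho$, so by induction each $q_i$ is bounded away from zero on $K$. The integral $\int_K\min\{cq_i/e_i,1/v\}$ is continuous in $c$. It increases strictly from 0 until it reaches $|K|/v>1$. Thus $c_i$ exists and is unique.

(a) Give each observation an independent label, equal to 1 with probability $p$. Observations with label 1 come from $N_\mu$, and the others from $H$. Since $n_0p\ge2k$, Chernoff's bound shows that fewer than $k$ of the first $n_0$ labels equal 1 with probability at most $e^{-k/4}$.

Otherwise, consider the average of the first $k$ observations with label 1. Given the labels, its distance from $\mu$ exceeds 2 with probability

$$P(\chi_d^2>4k)\le e^{-k}2^{d/2}\le e^{-k/4}.$$

Hence $P_F(\mu\notin K)\le2e^{-k/4}\le\eta$.

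Condition on $y_1,\dots,y_{n_0}$, and suppose that $\mu\in K$ and $|K|>v$. The density $q_i$ depends only on $y_1,\dots,y_{i-1}$. Also, $\rho^{-I}=1-(1-1/\rho)I$ for $I\in\{0,1\}$. Since $y_i$ votes for $\mu$ with conditional probability at least $pa_{q_i}(\mu)$,

$$\mathrm E_F\{e_i(\mu)\mid y_1,\dots,y_{i-1}\}\le1.$$

By Markov's inequality, $\prod e_i(\mu)\ge1/\eta$ has conditional probability at most $\eta$. This proves (a).

(b) We may assume $|K|>v$, so that $q_i\le1/v$ for all $i$. Abbreviating $I=I_{q_i}(t,y_i)$ and $a=a_{q_i}(t)$, we have

$$\frac1{e_i(t)}=\{1+(\rho-1)I\}\{1-(1-1/\rho)pa\}\le1+(\rho-1)I-(1-1/\rho)pa.$$

Integrate with respect to $q_i$. Whatever the value of $y_i$, the integral of $I$ is $\theta$. By Lemma 2, the integral of $pa$ is at least $\theta\rho^2$. Thus

$$z_i:=\int\frac{q_i}{e_i}\le1+(\rho-1)\theta-(\rho-1)\rho\theta=1-\theta(\rho-1)^2.\tag{A.5}$$

Put $\tilde q_i=q_i/(z_ie_i)$, a probability density on $K$. We claim that every probability density $h\le1/v$ on $K$ satisfies

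$$\int h\log(q_{i+1}/\tilde q_i)\ge0.\tag{A.6}$$

Indeed, $\log(q_{i+1}/\tilde q_i)=\log(c_iz_i)-\lambda$, where $\lambda\ge0$ is bounded. Moreover $\lambda>0$ only where $q_{i+1}=1/v\ge h$. Hence $\int h\lambda\le\int q_{i+1}\lambda$. The left side of (A.6) is therefore at least $\int q_{i+1}\log(q_{i+1}/\tilde q_i)$, which is nonnegative by Jensen's inequality.

Since $\log e_i=\log q_i-\log\tilde q_i-\log z_i$, (A.5) and (A.6) give

$$\int h\log e_i\ge\int h\log(q_i/q_{i+1})+\theta(\rho-1)^2.$$

Sum over $i$, and use $q_{n_0+1}=1/|K|$ and $q_{n+1}\le1/v$. This yields

$$\int h\log\prod_ie_i\ge(n-n_0)\theta(\rho-1)^2-\log(|K|/v).$$

Now $|K|\le2^{n_0}2^d\kappa_d$, so by (4.4) the right side is at least $\log(1/\eta)$. If $|C|\ge v$, we could take $h$ uniform on $C$. The left side would then be strictly smaller than $\log(1/\eta)$, a contradiction. $\square$

We next collect the estimates needed in high dimensions. For $0<x<1$,

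$$1-x^a\ge a(1-x)\ \text{ if }0<a\le1,\qquad1-x^a\le a(1-x)\ \text{ if }a\ge1.\tag{A.7}$$

Also, $\frac12\min\{d,2\log(n/d)\}\le dD_{n,d}\le2\log(n/d)$. Therefore, when $d\to\infty$ and $n/d\to\infty$,

$$s_{n,d}\to0\quad\text{and}\quad s_{n,d}\ge\gamma/\sqrt{2\log(n/d)}.\tag{A.8}$$

LEMMA 3. *For $m\ge2$ and $0<c<1$, let $Q_m(c)$ be the probability that the first coordinate of a uniform point on the unit sphere of $\mathbb R^m$ exceeds $c$. For every $\delta>0$ there is $A_\delta>0$, not depending on $m$ or $c$, such that*

$$A_\delta(1-c^2)^{(1+\delta)(m-1)/2}\le Q_m(c)\le(1-c^2)^{(m-1)/2}.$$

PROOF. Put $\lambda^2=c^2/(1-c^2)$. Representing the point as a normalized Gaussian vector gives $Q_m(c)=\mathrm E\{1-\Phi(\lambda\chi_{m-1})\}$. For $x\ge0$ and a suitable $A_\delta>0$,

$$A_\delta e^{-(1+\delta)x^2/2}\le1-\Phi(x)\le e^{-x^2/2}.$$

Now use $\mathrm E\exp(-u\chi^2_{m-1}/2)=(1+u)^{-(m-1)/2}$, together with $1+\lambda^2=(1-c^2)^{-1}$ and $1+(1+\delta)\lambda^2\le(1+\lambda^2)^{1+\delta}$. $\square$

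The following lemma modifies a distribution on a rare set. A related truncation is used by Diakonikolas, Gao, Kane and Luo (2026). We write KL for the Kullback–Leibler divergence.

LEMMA 4. *Let $d\to\infty$ and $n/d\to\infty$, and fix $\delta,\xi>0$. Let $r\le1$ and a distribution $F$ with density $f$ depend on $n$ and $d$. Suppose that for each $t\in B_r$ there is a set $E_t$ with*

$$N_0(E_t)\le(d/n)^{1+2\delta},\qquad f(y)\ge\xi\phi(y)+p\,\phi(y-t)\mathbf 1\{y\notin E_t\}.$$

*Then eventually there are distributions $F_t\in\mathscr V(t,\varepsilon)$ with $\sup_{t\in B_r}n\,\mathrm{KL}(F_t,F)=o(d)$.*

PROOF. Let $\ell_t(y)=\phi(y-t)/\phi(y)$ and $u=(1+2\delta)/\delta$. Since $\mathrm E\ell_t(Z)^{2u}=\exp\{u(2u-1)\|t\|^2\}$, Hölder's inequality gives

$$\int_{E_t}\ell_t^2\phi\le e^{2u}(d/n)^{1+\delta}.\tag{A.9}$$

By the Cauchy–Schwarz inequality, $\tau_t:=pN_t(E_t)\to0$ uniformly in $t$. Once $\tau_t\le\xi$, the function

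$$f_t=f+(p\ell_t\mathbf 1_{E_t}-\tau_t)\phi$$

is a probability density with $f_t\ge p\ell_t\phi$. Its distribution $F_t$ thus belongs to $\mathscr V(t,\varepsilon)$. Since $f\ge\xi\phi$,

$$\mathrm{KL}(F_t,F)\le\int\frac{(f_t-f)^2}f\le\frac1\xi\operatorname{Var}\{p\ell_t(Z)\mathbf 1_{E_t}(Z)\}\le\frac1\xi\int_{E_t}\ell_t^2\phi.$$

The lemma follows from (A.9). $\square$

PROOF OF THEOREM 3. We use a volume version of Fano's method; see Duchi and Wainwright (2013). In the setting of Lemma 4, let $t$ be uniform on $B_r$. Let $\mathbb P$ be the joint law of $t$, the sample and $U$ when the sample comes from $F_t$. Let $\mathbb Q$ be the joint law when it comes from $F$, independently of $t$. Then $\mathrm{KL}(\mathbb P,\mathbb Q)=o(d)$ and $\mathbb P(t\in C)\ge1-\alpha$. The data processing inequality gives, for every event $\mathscr E$,

$$\mathbb P(\mathscr E)\log\frac1{\mathbb Q(\mathscr E)}\le\mathrm{KL}(\mathbb P,\mathbb Q)+\log2=o(d).\tag{A.10}$$

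(a) Fix $b<b_1<b_2<1$ and $\delta>0$ with $b_1\sqrt{1+2\delta}<b_2$. Put $r=b_1s_{n,d}$, which tends to zero. Define $c\in(0,1)$ by

$$(1-c^2)^{(d-1)/2}=(d/n)^{1+2\delta}.$$

By (A.7), $c^2\le(1+2\delta)D_{n,d}\,d/(d-1)$. So $cr\le b_2\gamma/\sqrt d$ eventually. Let

$$g(y)=p\,\phi(y)\exp(b_2\gamma\|y\|/\sqrt d),\qquad E_t=\{y\colon\langle t,y\rangle>cr\|y\|\}.$$

For $\|t\|\le r$, Lemma 3 gives $N_0(E_t)\le Q_d(c)\le(d/n)^{1+2\delta}$. Outside $E_t$ we have

$$p\,\phi(y-t)\le p\,\phi(y)e^{\langle t,y\rangle}\le g(y).$$

By (A.1), $\int g\to e^{-(1-b_2)\gamma}<1$. Hence Lemma 4 applies to $f=g+(1-\int g)\phi$.

Take $\mathscr E=\{t\in C,\ \operatorname{vr}(C)\le b\,s_{n,d}\}$. Under $\mathbb Q$ the point $t$ is independent of $C$, so $\mathbb Q(\mathscr E)\le(b/b_1)^d$. By (A.10), $\mathbb P(\mathscr E)\to0$. Therefore

$$\mathbb P\{\operatorname{vr}(C)>b\,s_{n,d}\}\ge1-\alpha-o(1).$$

The left side is an average over the distributions $F_t\in\mathscr V(t,\varepsilon)$, which proves (a).

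(b) Choose $0<b_1<b_2<1$ and $\delta>0$ with $b_1\sqrt{1+2\delta}<b_2$. Put

$$r=\frac{b_1\gamma}{\sqrt{2\log(n/d)}},\qquad E_t=\{y\colon\langle t,y\rangle>b_2\gamma\}.$$

For $\|t\|\le r$,

$$N_0(E_t)\le\exp\{-b_2^2\gamma^2/(2r^2)\}\le(d/n)^{1+2\delta}.$$

Outside $E_t$ we have $p\phi(y-t)\le e^{-(1-b_2)\gamma}\phi(y)$. Hence Lemma 4 applies to $f=\phi$. Taking $\mathscr E=\{t\in C\}$ in (A.10) gives

$$\frac{\mathrm E_{N_0}|C\cap B_r|}{|B_r|}=\mathbb Q(t\in C)\ge e^{-o(d)}.$$

Take $d$th roots and let $b_1\uparrow1$. $\square$

PROOF OF THEOREM 4. Every sequence with $n/d\to\infty$ has a subsequence along which $d$ is constant or tends to infinity. It is enough to treat these two cases. We will use that, by (4.2) and Fubini's theorem,

$$M_d(r,\theta)=\int m_\theta(y)\,dy,\tag{A.11}$$

where $m_\theta(y)$ is the average of $\phi(y-t)$ over the fraction $\theta$ of points $t\in B_r$ nearest to $y$. This is the largest average of $\phi(y-t)$ over subsets of $B_r$ with measure $\theta|B_r|$.

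*Fixed $d$.* Here $D_{n,d}\to1$, and the lower bound is (2.5). For the upper bound fix $r>r_d$. As $\theta\downarrow0$, $m_\theta(y)$ increases to $\sup_{t\in B_r}\phi(y-t)$. Thus $M_d(r,\theta)\to W(B_r)>1/p$, and we can fix $\theta$ and $\rho>1$ with $\rho^2\le pM_d(r,\theta)$.

Take $\eta=1/n$. Then $n_0=O(\log n)$, and (4.4) holds for large $n$. Theorem 2 gives a set $C$ of level $1-2/n$ with $|C|\le\kappa_dr^d$ for every sample.

Put $\lambda=(1-\alpha)/(1-2/n)$, which is below 1 for large $n$. If $|C|=0$, let $C'=C$. Otherwise let $G$ be the distribution function of the first coordinate of a uniform point of $C$, and put

$$C'=\{t\in C\colon\text{the fractional part of }G(t_1)+U\text{ is at most }\lambda\}.$$

Each point of $C$ is retained with probability at least $\lambda$, so $C'$ has level $1-\alpha$. Since $G$ is continuous, $G(t_1)$ is uniformly distributed when $t$ is uniform on $C$. Hence $|C'|=\lambda|C|$ for every value of $U$. It follows that $\limsup\bar R(n,d)\le(1-\alpha)^{1/d}r$. Let $r\downarrow r_d$.

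*Growing $d$.* By Lemma 1(c), the right side of (4.6) is asymptotic to $s_{n,d}$. For each $b<1$, Theorem 3(a) gives

$$\sup_F\mathrm E_F|C|\ge(1-\alpha-o(1))\,\kappa_d(b\,s_{n,d})^d$$

for every sequence of sets of level $1-\alpha$. Thus $\liminf R(n,d)/s_{n,d}\ge1$.

For the upper bound, fix $b>b_1>1$ and $0<\delta<1/2$ with $b^2(1-2\delta)/(1+\delta)>b_1^2$. Put

$$r=b\,s_{n,d},\qquad\theta=(d/n)^{1-\delta},\qquad\eta=\alpha/2.$$

Eventually $\theta<1/2$. Let $c\in(0,1)$ be such that the cap $\{t\in B_1\colon t_1\ge c\}$ has measure $\theta\kappa_d$.

The first coordinate of a uniform point of $B_1$ has density proportional to $(1-x^2)^{(d-1)/2}$. So does the first coordinate of a uniform point on the unit sphere of $\mathbb R^{d+2}$. Hence $\theta=Q_{d+2}(c)$. Once $(d/n)^\delta\le A_\delta$, Lemma 3 gives

$$(1-c^2)^{(1+\delta)(d+1)/2}\le(d/n)^{1-2\delta}.$$

By (A.7),

$$c^2\ge\frac{(1-2\delta)d}{(1+\delta)(d+1)}\,D_{n,d},$$

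and so $cr\ge b_1\gamma/\sqrt d$ eventually.

For $y\ne0$, the cap $\{t\in B_r\colon\langle t,y\rangle\ge cr\|y\|\}$ has measure $\theta|B_r|$. On this cap,

$$\phi(y-t)\ge\phi(y)\exp(cr\|y\|-r^2/2).$$

The same lower bound therefore holds for $m_\theta(y)$. By (A.11), (A.1) and (A.8),

$$pM_d(r,\theta)\ge p\,e^{-r^2/2}\,\mathrm E\exp(b_1\gamma\|Z\|/\sqrt d)\to e^{(b_1-1)\gamma}>1.$$

We may thus fix $\rho>1$ such that eventually $\rho^2\le pM_d(r,\theta)$.

It remains to check (4.4). Since $n_0=O(d)$, its left side is of order $d(n/d)^\delta$. By (A.8), its right side is $O\{d\log\log(n/d)\}$. So (4.4) holds eventually. Theorem 2 then gives a nonrandomized set of level $1-\alpha$ with $\operatorname{vr}(C)\le b\,s_{n,d}$ for every sample. As $b>1$ was arbitrary, the proof is complete. $\square$

PROOF OF THEOREM 5. Let $m=\lceil d^{1/4}\rceil$. We use a multivariate form of the scale estimate of Rousseeuw and Croux (1993),

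$$\hat\sigma=(2d)^{-1/2}\operatorname*{med}_{i\le m}\ \operatorname*{med}_{j\le m,\,j\ne i}\|y_i-y_j\|.$$

Label the observations as in the proof of Theorem 2. Since $p>1/2$, more than $(m+1)/2$ of the first $m$ labels equal 1 with probability tending to one.

For a pair with both labels equal to 1, $\|y_i-y_j\|^2/(2d\sigma^2)$ is distributed as $\chi_d^2/d$. There are fewer than $m^2=o(d)$ such pairs. By Chebyshev's inequality, all these ratios tend to 1 simultaneously in probability. Each median in $\hat\sigma$ lies in any interval that contains a strict majority of its arguments. Hence, for every fixed $\xi>0$, the event

$$\mathscr A=\{e^{-\xi}<\sigma/\hat\sigma<e^\xi\}$$

has probability tending to one, uniformly in $\mu$, $\sigma$ and $H$.

If $\hat\sigma=0$, let $C$ be empty. Otherwise put $\sigma_j=\hat\sigma e^{j\xi/d}$ for $j=-d,\dots,d$, and define $\varepsilon'$ by $1-\varepsilon'=pe^{-\xi}$. Apply the nonrandomized sets of Theorem 4, with contamination $\varepsilon'$ and level $1-\alpha/2$, to $y_{m+1}/\sigma_j,\dots,y_n/\sigma_j$. Call the result $C_j$, and let

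$$C=\bigcup_{j=-d}^d\sigma_jC_j.$$

On $\mathscr A$ there is an index $j$ with $\sigma_j\le\sigma\le\sigma_je^{\xi/d}$. For this index, the density of $N(\mu,\sigma^2I)$ is everywhere at least $(\sigma_j/\sigma)^d\ge e^{-\xi}$ times the density of $N(\mu,\sigma_j^2I)$. Given the first $m$ observations, the remaining $y_i/\sigma_j$ therefore have a distribution in $\mathscr V(\mu/\sigma_j,\varepsilon')$. Consequently

$$P_F(\mu\in C)\ge(1-\alpha/2)P_F(\mathscr A),$$

which is eventually at least $1-\alpha$, uniformly.

Finally, $-\log(1-\varepsilon')=\gamma+\xi$, and (A.7) gives $D_{n-m,d}\sim D_{n,d}$. On $\mathscr A$ every $\sigma_j$ is at most $\sigma e^{2\xi}$, so

$$\operatorname{vr}(C)\le(1+o(1))\,(2d+1)^{1/d}\,e^{2\xi}\,\frac{\gamma+\xi}{\gamma}\,\sigma s_{n,d}.$$

Choosing $\xi$ with $e^{2\xi}(\gamma+\xi)/\gamma<b$ completes the proof. $\square$
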